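# On Removing Error Accumulation from Language Models of Stable Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be nearly optimal at every teacher-forced step and still produce long generations that are almost entirely wrong. Entropy calibration repairs one statistic of these generations. We show that the whole distribution can be repaired, given one reference document, when the true source is *stable*: it satisfies approximate tensorization of entropy with a constant $C$. We assume nothing about the model beyond its loss, and we measure error by the fraction of tokens that must change to turn generated text into true text.

Our main result is a polynomial-time editing sampler for any model with excess loss $\varepsilon$ per token under teacher forcing on randomly masked text. Conditional on the reference document, its output distribution has expected error $O(C\varepsilon^{1/14}\log(v/\varepsilon))$, where $v$ is the vocabulary size. The bound does not depend on the length $T$.

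Under ordinary teacher forcing, an inefficient procedure attains error $O(\sqrt{C(\varepsilon+1/T)})$ without increasing log loss, with probability $0.9$. Both results extend to sources within distance $\varepsilon$ of a stable one. On that larger class, black-box decoding of an ordinarily trained model needs $2^{\Omega(\varepsilon T)}$ queries to reach a small constant error. Masked training therefore gives an exponential saving in the cost of removing error accumulation.

## 1 Introduction

Suppose a model $\hat p$ has excess log loss $\varepsilon$ per token on a source $p^*$ of length-$T$ documents. This controls its generations only while $\varepsilon T$ is small. Beyond that length, the model may be reading contexts on which its loss says nothing. Braverman et al. (2020) observed the resulting drift in entropy, and Cao et al. (2025) found that it persists as models grow. The latter ask whether generation can be stabilized without sacrificing diversity. They show that a predictor of future entropy would suffice to match the model's entropy to its log loss without raising that loss.

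Matching entropy leaves the underlying problem open, because a mixture of incoherent and repetitive text can have the right entropy on average. We ask whether small loss per token can be converted into small *generation error* per token, at every length.

We measure this error with Ornstein's distance

$$\bar d(q,p)=\min \mathbb E\Big[\frac1T\sum_{t=1}^T \mathbf 1\{X_t\ne Y_t\}\Big], \tag{1}$$

where the minimum is over couplings of $X\sim q$ and $Y\sim p$. Closeness in $\bar d$ controls all Lipschitz statistics simultaneously, as well as entropy per token. It therefore measures both quality and diversity.

Our structural assumption concerns the source. We require $p^*$ to be close to a $C$-stable distribution (Section 3), a condition that permits dependence at arbitrary range. The model may behave arbitrarily once it leaves the data distribution. The decoder also receives one document $Y\sim p^*$, drawn independently of the model. We evaluate its output law $q_Y$ *conditional on* $Y$, so copying the reference does not solve the problem.

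**Ordinary teacher forcing retains enough information, but extracting it can be exponentially expensive.**

(a) For a $C$-stable source, an inefficient rule uses one document to obtain error $O(\sqrt{C(\varepsilon+1/T)})$ with no increase in log loss, with probability $0.9$ (Theorem 4.1). The rule works for the wider class of $C$-concentrated sources, where the order $\sqrt{C\varepsilon}$ is optimal.

(b) For sources within $\varepsilon$ of a $3$-stable one, reaching error below $1/64$ takes more than $2^{\varepsilon T-5}$ model queries in the worst case (Theorem 4.3).

**Teacher forcing on masked text makes the repair polynomial-time.** Suppose the excess loss $\varepsilon$ is measured on text with randomly masked tokens, and the source is within $\varepsilon$ of a $C$-stable one. Our main theorem (Theorem 5.1) gives a polynomial-time sampler with

$$\mathbb E_Y\,\bar d(q_Y,p^*)=O\big(C\varepsilon^{1/14}\log(v/\varepsilon)\big)\qquad\text{for every }T. \tag{2}$$

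The sampler rewrites the reference one token at a time, using only next-token probabilities. It requires no verifier, future entropy predictor or feedback on generated text. Approximate entropy calibration follows as a corollary.

## 2 Related Work

**Entropy calibration.** Braverman et al. (2020) calibrate with an intractable global temperature and give a tractable one-step variant. Ahmed & Singh (2026) calibrate entropy over a fixed lookahead. Cao et al. (2025) calibrate the total entropy, assuming accurate future entropy prediction. Those results match entropy statistics and do not assume a stable source. We assume stability and a reference document, and recover the distribution in $\bar d$.

**Compounding error.** Ross et al. (2011) avoid compounding error when the expert can recover from mistakes, but they query the expert on the learner's own trajectories. Foster et al. (2024) give offline guarantees in terms of divergence between whole trajectories, which need not be small in our regime. Transport inequalities (Marton, 1996) bound $\bar d(p,q)$ using $D(p\|q)$ when $q$ is weakly dependent. Applied to log loss, they require this of the model, which training does not ensure. Corrupting the context during training is an established technique (Bowman et al., 2016), and Block et al. (2023) analyze noise augmentation for imitation with stabilizing controllers.

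**Markov chains started from data.** The closest algorithmic work is data-based initialization (Koehler & Vuong, 2024; Koehler et al., 2024). It gives total variation guarantees for learned Langevin and Gibbs dynamics. Its perturbation analysis adds up the errors of all updates, so the error per token must vanish as $T$ grows. We allow constant error per token and use the weaker metric $\bar d$. D. Y. Cao et al. (2026) show that the initial samples should be fresh, as ours is. Choi et al. (2026) use language models within Gibbs sampling for structured inference.

**Techniques.** Bounding a chain's movement by its loss of free energy is standard for gradient flows (Jordan et al., 1998). Liu et al. (2024) use small free energy loss to analyze chains that do not mix. Our additional step is to show that a suitably smoothed model cannot trap the chain. That argument resembles Widom's (1963) insertion formula, and our random mask rate is in the spirit of Montanari (2008). Theorem 4.1 combines minimum distance selection (Yatracos, 1985), information projection (Csiszár, 1975), and the idea of resolving a short list with one true observation (Sudan et al., 2001).

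## 3 Preliminaries

Fix a prompt and omit it from the notation. Documents lie in $V^T$, where $v=|V|\ge2$. Logarithms are natural, and $D$ denotes KL divergence. The log loss and entropy calibration error of a distribution $q$ are

$$\mathcal L(q)=H(p^*)+D(p^*\|q),\qquad \mathrm{EntCE}(q)=\mathcal L(q)-H(q).$$

The *excess loss* of $\hat p$ is $D(p^*\|\hat p)/T$.

A function is *Lipschitz* if changing one token changes its value by at most $1/T$. By Kantorovich duality, $\bar d(q,p)$ is the maximum of $\mathbb E_q\phi-\mathbb E_p\phi$ over Lipschitz $\phi$.

**Masked text.** Let $A=V\cup\{*\}$. The channel $M_b$ replaces each token by $*$ independently with probability $b$. A *masked-context model* gives a distribution $\hat p(\cdot\mid z_{<t})$ on $V$ for every $z_{<t}\in A^{t-1}$. Let $p^*(\cdot\mid z_{<t})$ be the true law of token $t$ given the visible tokens of $z_{<t}$. The *masked excess loss* is

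$$\varepsilon_{\rm mask}=\int_0^1\varepsilon(b)\,db,\qquad \varepsilon(b)=\frac1T\,\mathbb E_{Z\sim p^*M_b}\sum_{t:Z_t\ne *}\log\frac{p^*(Z_t\mid Z_{<t})}{\hat p(Z_t\mid Z_{<t})}\ge0. \tag{3}$$

This is the excess risk of teacher forcing with word dropout at a uniformly random rate. Training on it requires no generation.

**Stable sources.** For $C\ge1$, a distribution $p$ on length-$T$ strings is *$C$-stable* if every $\mu\ll p$ satisfies

$$D(\mu\|p)\le C\sum_{i=1}^T\mathbb E_{X\sim\mu}\,D\big(\mu(\cdot\mid X_{-i})\,\|\,p(\cdot\mid X_{-i})\big). \tag{4}$$

This inequality is known as approximate tensorization of entropy. We call $p$ *$C$-concentrated* if $p(\phi\ge\mathbb E_p\phi+t)\le e^{-2Tt^2/C}$ for all Lipschitz $\phi$ and all $t>0$. We record three facts about these definitions.

(a) Product measures are $1$-stable, and products of $C$-stable measures are $C$-stable. Constants independent of $T$ hold for weakly dependent Gibbs measures (Caputo et al., 2015), for many sparse spin systems (Chen et al., 2021), and for some models in which all pairs of positions interact (Anari et al., 2024). Stability implies concentration with the same constant (Lemma A.1).

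(b) Distance controls entropy. Let $\psi(x)=x\log(ev/x)$ on $[0,v]$ and $\psi(x)=v$ thereafter. This function is concave and nondecreasing. Suppose $X,X'\in A^T$ disagree on an expected fraction at most $x$ of positions. Fano's inequality at each position gives, for every $S\subseteq[T]$,

$$H(X_S\mid X'_S)\le T\psi(x),\qquad |H(X_S)-H(X'_S)|\le T\psi(x). \tag{5}$$

(c) A stable source does not protect left-to-right sampling. Let $\hat p$ be the law of a process that follows $p^*$ but, with probability $1-e^{-\varepsilon}$ at each step, switches permanently to uniform tokens. Every marginal of $\hat p$ is at least $e^{-\varepsilon T}$ times that of $p^*$, so both excess losses are at most $\varepsilon$. Yet its generations become noise after about $1/\varepsilon$ tokens.

## 4 Error Accumulation under Ordinary Teacher Forcing

**One document is statistically sufficient.** Two concentrated distributions that are far apart in $\bar d$ are almost disjoint. A model with excess loss $\varepsilon$ can cover only $e^{O(\varepsilon T)}$ such distributions, and one long document can choose among them.

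**Theorem 4.1.** *Fix $C\ge1$, $\varepsilon,\beta\ge0$ and $\alpha\in(0,1/2]$, and let*

$$r=\sqrt{C\Big(\varepsilon+\frac{\log(10/\alpha)}{2T}\Big)}+\frac{2\beta}{\alpha}.$$

*There is a rule, not required to be efficient, that maps a model $\hat p$ and a document $Y$ to a distribution $q_Y$ with the following property. Suppose $D(p^*\|\hat p)\le\varepsilon T$ and $p^*$ is within $\bar d$-distance $\beta$ of a $C$-concentrated distribution on $V^T$. Then, with probability at least $1-\alpha$ over $Y\sim p^*$,*

$$\bar d(q_Y,p^*)\le18r,\qquad \mathcal L(q_Y)\le\mathcal L(\hat p)-D(q_Y\|\hat p),\qquad \tfrac1T|\mathrm{EntCE}(q_Y)|\le\varepsilon+\psi(18r).$$

The reference document and the term $\sqrt{C\varepsilon}$ are both necessary.

**Proposition 4.2.** *(a) Every rule that sees only the model has error at least $1/2$ on some $1$-stable source for which both excess losses are at most $(\log 2)/T$.*

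*(b) Suppose the integer $C$ divides $T$ and $C\varepsilon\le1/4$. Every rule that sees the model and one document has expected error at least $\sqrt{C\varepsilon}/4$ on some $C$-concentrated source for which the excess loss is at most $\varepsilon$.*

**Black-box repair is exponentially hard.** A query submits a prefix over $V$ and receives the full next-token distribution. We count all queries, including those made during preprocessing.

**Theorem 4.3.** *Let $m\ge1$, $v\ge2m$, $T\ge8$ and $0<\varepsilon\le1/3$. Consider any randomized sampler that receives $m$ independent documents from $p^*$ and makes at most $2^{\varepsilon T-5}$ queries to $\hat p$. There are a source within $\bar d$-distance $\varepsilon$ of a $3$-stable distribution and a model with excess loss at most $\varepsilon$ for which the output law $q$, conditional on the documents, has $\mathbb E\,\bar d(q,p^*)\ge1/64$.*

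In the hard instance, the model gives useful predictions only when the prefix contains a valid checksum. Teacher forcing never penalizes this behavior, because true prefixes always contain one.

## 5 Masked Gibbs Editing

### 5.1 Theory

The sampler maintains a document with a small fraction $u$ of masked positions. It repeatedly resamples one position, which may fill a mask or create one. Define

$$f(z)=\sum_{t:z_t=*}\log u+\sum_{t:z_t\ne*}\log\big[(1-u)\,\hat p(z_t\mid z_{<t})\big]. \tag{6}$$

Then $e^f$ is a probability distribution on $A^T$. Its likelihood may be very irregular, so we smooth it with a little additional masking:

$$F(x)=\mathbb E\,f(Z),\qquad Z\sim M_{1-e^{-s}}(\cdot\mid x),\quad s\text{ exponential with mean }\eta. \tag{7}$$

As in future entropy scaling, a candidate token is judged by its own probability and by its effect on the continuation. Here the continuation is the current text, so no recursive lookahead is needed.

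---

**Algorithm 1** Masked Gibbs editing

**Inputs:** masked-context model $\hat p$, document $Y$, parameters $C,\delta,\theta$

1. Set $L=\log(v/\theta)$, $\eta=\theta^{11}$, $R=\lceil3CL\rceil$ and $n=RT$. Replace each prediction of $\hat p$ by $(1-\theta^{14})\hat p+\theta^{14}/v$.
2. Draw $u$ uniformly from $[\delta/8,\delta/4]$, and draw $X^0\sim M_u(\cdot\mid Y)$.
3. For $k=0,\dots,n-1$, choose $i\in[T]$ uniformly. Obtain $X^{k+1}$ by setting position $i$ to $w\in A$ with probability proportional to $\exp F(X^k_{-i},w)$, estimating $F$ by Algorithm 2.
4. Fill the remaining masks of $X^n$ with arbitrary tokens, and return the result.

---

**Algorithm 2** Smoothed likelihood estimation

**Inputs:** string $x\in A^T$, number of samples $K$

1. Draw $Z^{(1)},\dots,Z^{(K)}$ as in (7), each with an independent $s$.
2. Return $\frac1K\sum_j f(Z^{(j)})$.

---

**Theorem 5.1.** *Let $C\ge1$ and $\delta,\theta\in(0,1/2]$ satisfy $\theta\log(v/\theta)\le\delta/(100C)$. Suppose that*

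*(i) the model has $\varepsilon_{\rm mask}\le\theta^{14}$;*

*(ii) $\bar d(p^*,p^\circ)\le\theta^{14}$ for some $p^\circ$ on $V^T$ such that $p^\circ M_{\delta/8}$ is $C$-stable. It suffices that $p^\circ$ itself be $C$-stable.*

*Then, for every $T$ and a suitable polynomial $K$, the output law $q_Y$ of Algorithm 1 satisfies*

$$\mathbb E_{Y\sim p^*}\,\bar d(q_Y,p^*)\le\delta.$$

*The algorithm runs in polynomial time and makes $\tilde O(vC^3T^6/\delta^2)$ next-token queries, where $\tilde O$ hides powers of $\log(vT/\theta)$.*

Taking $\theta=\varepsilon^{1/14}$ gives (2). Condition (ii) then covers the hard sources of Theorem 4.3.

The proof (Appendix A.1) never shows that the chain reaches its stationary distribution, which could be mostly noise. It has three steps.

(a) **The chain stays accurate on average over $Y$.** A chain started from true text has little free energy to lose, and moving its distribution costs free energy. The resulting bound depends on the number of sweeps $R$ and not on $T$.

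(b) **The chain retains local entropy.** Step (a) would also hold for a chain that never moved. The exponential law in (7) rules this out, through an exact identity relating the cost of masking a token to the free energy. Since free energy never increases, the entropy of a token given all the others cannot fall much below its true value, on average over the run.

(c) **The chain forgets $Y$.** Steps (a) and (b), together with stability of the source, imply that each sweep removes about a $1/C$ fraction of the remaining information about $Y$, up to a small error. Accuracy on average over $Y$ then becomes accuracy conditional on $Y$.

### 5.2 Consequences

**Entropy calibration.** Let $U_\delta$ replace each token independently, with probability $\delta$, by a uniform element of $V$.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $p_0$ be any baseline model on $V^T$, and let $\tilde p_Y=(1-\delta)\,q_YU_\delta+\delta p_0$. Then $\mathcal L(\tilde p_Y)\le\mathcal L(p_0)+\log(1/\delta)$, $\mathbb E\,\bar d(\tilde p_Y,p^*)\le3\delta$, and*

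$$\tfrac1T\mathbb E\,D(p^*\|\tilde p_Y)+\tfrac1T\mathbb E\,|\mathrm{EntCE}(\tilde p_Y)|=O(\delta\log(v/\delta)).$$

The additive $\log(1/\delta)$ is for the entire document. The other bounds hold regardless of $p_0$.

**Many topics.** A corpus containing different topics is generally not stable. Suppose it is a mixture of sources $p_\kappa$, each satisfying condition (ii), where the topic $\kappa$ is hidden. By the chain rule, the masked excess loss relative to $p_\kappa$ has mean at most $\varepsilon_{\rm mask}+I(\kappa;Y)/T$. If this quantity is at most $\delta\theta^{14}$, Markov's inequality and Theorem 5.1 give $\mathbb E\,\bar d(q_Y,p_\kappa)\le2\delta$. Each real document thus yields a generator of fresh documents on its own topic. The number of topics may be exponential in $T$, with a small exponent.

**Any-order models.** The theorem also applies to an any-order model (Hoogeboom et al., 2022) whose excess loss per token, averaged over orders, is at most $\theta^{14}$. Define $f$ by averaging the log likelihood in (6) over all orders of the visible positions, and sample an order for each draw in Algorithm 2. Jensen's inequality gives $\sum_z e^{f(z)}\le1$, which is the only normalization the proof uses. A randomly ordered random subset is an initial segment of a uniform permutation, so $\varepsilon(b)\le\theta^{14}$ for every $b$. Such models need no change of training objective.

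## 6 Conclusion

For nearly stable sources, small masked teacher-forced loss and one reference document suffice for polynomial-time generation with small error per token at every length. With ordinary teacher forcing, the same goal is statistically attainable but can require exponentially many queries.

These results have limits. Stability is an idealization that we have not tested on text. The reference must have the desired length and answer the same prompt. The sampler edits the whole document, and we do not compute its likelihoods. Its running time and the exponent $1/14$ are far from practical. Whether an efficient sampler can attain the exponent $1/2$ of Theorem 4.1 remains open.

## A Proofs

### A.1 Proof of Theorem 5.1

Let $S_b$ be a random set that contains each position independently with probability $1-b$. Entropies and mutual informations involving $S_b$ are computed for a fixed set and then averaged. Write $h$ for binary entropy, $\mathrm{kl}$ for binary KL divergence, and $\ell=\log(v+1)$.

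We first collect consequences of stability. These are standard in kind, and we include proofs for completeness.

**Lemma A.1.** *Let $p$ be $C$-stable.*

*(a) Applying independent channels to the positions preserves $C$-stability.*

*(b) If $X\sim p$ and $W$ is jointly distributed with $X$, then $I(W;X_{S_a})\le(1-a/C)I(W;X)$ for $a\in[0,1]$.*

*(c) The law $p$ is $C$-concentrated, and $\bar d(\mu,p)\le\sqrt{C\,D(\mu\|p)/(2T)}$ for every $\mu$.*

We analyze the algorithm with exact values of $F$ and account for estimation at the end. From now on $\hat p$ is the model after line 1, so $\varepsilon_{\rm mask}\le3\theta^{14}$.

Fix $u$, and put

$$\beta=\theta^{14},\qquad P=p^*M_u,\qquad P^\circ=p^\circ M_u.$$

Then $\bar d(P,P^\circ)\le\beta$. Since $u\ge\delta/8$, Lemma A.1(a) shows that $P^\circ$ is $C$-stable.

Let $\pi\propto e^F$, and let $\nu_k$ be the law of $X^k$ averaged over $Y$. Thus $\nu_0=P$. For a law $\nu$ on $A^T$, define its free energy and local entropy by

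$$\mathcal E(\nu)=-\mathbb E_\nu F-H(\nu),\qquad H^-(\nu)=\frac1T\sum_iH_\nu(X_i\mid X_{-i}).$$

Along the chain, we track

$$D_k=\frac1T\sum_i\mathbb E_{\nu_k}D\big(\nu_k(\cdot\mid X_{-i})\,\|\,\pi(\cdot\mid X_{-i})\big),\qquad I_k=\frac1TI(Y;X^k).$$

With $s$ as in (7) and $b_s=1-(1-u)e^{-s}$, set

$$\varepsilon_u=\mathbb E_s[\varepsilon(b_s)+\mathrm{kl}(b_s\|u)],\qquad \Delta=\varepsilon_u+\eta(\ell+\log(1/u)),\qquad \rho=\sqrt{R\Delta/2}.$$

Finally, let $g(b)=\frac1T\sum_iH(Y_i\mid Y_{S_b\setminus i})$. This function is nondecreasing and takes values in $[0,\log v]$.

**Lemma A.2 (free energy).** *We have $\mathcal E(P)-\inf_\nu\mathcal E(\nu)\le T\Delta$ and*

$$\frac{\mathcal E(P)}{\eta T}\le\log\frac1u-H^-(P)+\frac{\varepsilon_u}\eta+\eta\ell.$$

**Lemma A.3 (accuracy).** *The sequence $\mathcal E(\nu_k)$ is nonincreasing. Moreover,*

$$\sum_{k<n}D_k\le T\Delta,\qquad \sum_{k<n}\sqrt{D_k/2}\le T\rho,\qquad \max_{k\le n}\bar d(\nu_k,P)\le\rho.$$

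**Lemma A.4 (local entropy).** *For $k<n$,*

$$H^-(\nu_k)\ge H^-(P)-\frac{\varepsilon_u}\eta-\eta\ell-D_k-\frac{\rho+\sqrt{D_k/2}}u.$$

**Lemma A.5 (forgetting).** *For $k<n$ and $0<a\le1-u$,*

$$T(I_k-I_{k+1})\ge\frac{I_k}C+H^-(\nu_k)-H^-(P)-[g(u+a)-g(u)]-\frac{3\psi(\rho+\beta)}a.$$

*Proof of Theorem 5.1.* Take $a=\theta^3$ and let

$$\gamma=\frac{\varepsilon_u}\eta+\eta\ell+\frac\rho u+[g(u+a)-g(u)]+\frac{3\psi(\rho+\beta)}a.$$

Lemmas A.4 and A.5 give

$$I_{k+1}\le\Big(1-\frac1{CT}\Big)I_k+\frac1T\Big(\gamma+D_k+\frac{\sqrt{D_k/2}}u\Big).$$

We iterate this inequality, using $I_0\le\log v$ and Lemma A.3, to obtain

$$I_n\le e^{-R/C}\log v+C\gamma+\Delta+\rho/u. \tag{8}$$

Couple $X^\circ\sim P^\circ$ optimally to $X^n$, with $X^\circ$ independent of $Y$ given $X^n$. Their expected normalized distance is at most $\rho+\beta$, and $I(Y;X^\circ)\le TI_n$. Lemma A.1(c) and Jensen's inequality give

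$$\mathbb E_Y\,\bar d(\mathrm{Law}(X^\circ\mid Y),P^\circ)\le\sqrt{CI_n/2}.$$

Also $\bar d(P^\circ,p^*)\le\beta+u$. Filling masks cannot increase the distance to a string in $V^T$. By the triangle inequality and convexity of $\bar d$,

$$\mathbb E_Y\,\bar d(q_Y,p^*)\le\mathbb E_u\big[u+\rho+2\beta+\sqrt{CI_n/2}\big]. \tag{9}$$

*Averaging over $u$.* Put $u_0=\delta/8$. The assumptions imply

$$CL\theta\le1/200,\qquad L\ge5,\qquad u_0\ge12L\theta,\qquad \max\{\ell,\log(1/u)\}\le L.$$

For fixed $s$, the variable $b_s$ has density at most $e^s/u_0$. Moreover, $\mathrm{kl}(b_s\|u)\le(b_s-u)^2/(u(1-u))\le s^2/u_0$. Since $\mathbb Ee^s=1/(1-\eta)\le2$ and $\mathbb Es^2=2\eta^2$,

$$\mathbb E\varepsilon_u\le(6\theta^{14}+2\eta^2)/u_0\le\theta^{13}.$$

It follows that $\mathbb E\Delta\le3L\theta^{11}$. As $R\le4CL$,

$$\mathbb E\rho+\beta\le\sqrt{6CL^2\theta^{11}}+\theta^{14}\le L\theta^5,\qquad \mathbb E\psi(\rho+\beta)\le\psi(L\theta^5)\le5L^2\theta^5.$$

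Because $u$ is uniform on $[u_0,2u_0]$ and $0\le g\le\log v$,

$$\mathbb E[g(u+a)-g(u)]\le\frac1{u_0}\int_{2u_0}^{2u_0+a}g\le\frac{aL}{u_0}\le\theta^2.$$

Each of the first four terms of $\gamma$ therefore has mean at most $\theta^2$. Hence $\mathbb E\gamma\le4\theta^2+15L^2\theta^2\le16L^2\theta^2$.

The other three terms in (8) also have mean at most $\theta^2$ each, so $\mathbb EI_n\le18CL^2\theta^2$. The right side of (9) is thus at most

$$\delta/4+2L\theta^5+3CL\theta\le\delta/2.$$

*Estimating $F$.* Line 1 ensures $|f|\le15LT$. Let $\xi=\delta/(8n)$. By Hoeffding's inequality, $K=O(L^2T^2\xi^{-2}\log(v/\xi))$ samples make all $v+1$ estimates in one step accurate to $\xi$, except with probability $\xi$. When they are accurate, each transition probability is at least $e^{-2\xi}$ times its exact value.

Each step therefore changes by at most $3\xi$ in total variation. For every $Y$, the output law changes by at most $3n\xi<\delta/2$ in total variation, and hence in $\bar d$. The number of queries is at most $n(v+1)KT$, which gives the stated bound. ∎

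We now prove the lemmas.

*Proof of Lemma A.1.* By the chain rule, (4) is equivalent to

$$\sum_iD(\mu_{-i}\|p_{-i})\le(T-1/C)\,D(\mu\|p). \tag{10}$$

(a) Let $N$ be a product channel and let $\mu\ll pN$. Define a joint law $\lambda(x,z)=\mu(z)\,p(x)N(z\mid x)/(pN)(z)$. The chain rule gives $D(\mu\|pN)=K_1+K_2$, where

$$K_1=D(\lambda_X\|p),\qquad K_2=\mathbb E_\lambda D(\lambda_{Z\mid X}\|N(\cdot\mid X)).$$

Data processing and convexity of $D$ give

$$D(\mu_{-i}\|(pN)_{-i})\le D(\lambda_{X_{-i}}\|p_{-i})+\mathbb E_\lambda D\big(\lambda_{Z_{-i}\mid X}\,\|\,N_{-i}(\cdot\mid X_{-i})\big).$$

Sum over $i$. Apply (10) to $p$, and apply it with constant $1$ to each product measure $N(\cdot\mid x)$. The sum is at most $(T-1/C)K_1+(T-1)K_2\le(T-1/C)D(\mu\|pN)$.

(b) Fix $\mu\ll p$, and let $k(S)=D(\mu_S\|p_S)$ and $\Phi(a)=\mathbb E\,k(S_a)$. Apply (a) to the channel that makes the positions outside $S$ constant. This gives $k(S)\le C\sum_{i\in S}[k(S)-k(S\setminus i)]$. Therefore

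$$-(1-a)\Phi'(a)=\mathbb E\sum_{i\in S_a}[k(S_a)-k(S_a\setminus i)]\ge\Phi(a)/C.$$

It follows that $\Phi(a)\le(1-a)^{1/C}\Phi(0)\le(1-a/C)\Phi(0)$. Take $\mu=\mathrm{Law}(X\mid W)$ and average over $W$.

(c) This is the Herbst argument. For Lipschitz $\phi$ and $t>0$, let $\Psi(t)=\log\mathbb E_pe^{t\phi}$ and $\mu_t\propto pe^{t\phi}$. Each one-position conditional is tilted by a function of range at most $t/T$, so its divergence is at most $t^2/(8T^2)$. By (4),

$$t\Psi'(t)-\Psi(t)=D(\mu_t\|p)\le Ct^2/(8T).$$

Integrating $(\Psi(t)/t)'$ gives $\Psi(t)\le t\,\mathbb E_p\phi+Ct^2/(8T)$. Chernoff's bound now gives concentration. For the transport inequality, use $t\,\mathbb E_\mu\phi\le D(\mu\|p)+\Psi(t)$, optimize over $t$, and apply Kantorovich duality. ∎

*Proof of Lemma A.2.* Let $c=1-e^{-s}$, so that $\mathbb Ec=\eta/(1+\eta)$. By definition,

$$\mathcal E(\nu)=\mathbb E_s\big[H(\nu M_c)-H(\nu)\big]+\mathbb E_s\big[-\mathbb E_{\nu M_c}f-H(\nu M_c)\big]. \tag{11}$$

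The second term is nonnegative by Gibbs' inequality. For the first, conditioning on the set of positions left untouched gives $H(\nu M_c)\ge H_\nu(X_{S_c})\ge H(\nu)-cT\ell$. Hence $\mathcal E(\nu)\ge-\eta T\ell$ for every $\nu$.

Now take $\nu=P$. Then $PM_c=p^*M_{b_s}$, and the second term of (11) equals $T\varepsilon_u$ by (3) and (6).

Let $G(b)=H(Y_{S_b})/T$. Differentiating in each position's inclusion probability gives $G'=-g$. Thus $H(p^*M_b)/T=h(b)+G(b)$ is concave in $b$. Since $b_s-u=c(1-u)$, its tangent at $u$ gives

$$\frac{H(PM_c)-H(P)}T\le cJ,\qquad J=(1-u)\Big[\log\frac{1-u}u-g(u)\Big].$$

The masks in $P$ are independent of each other and of the text, so $H^-(P)=h(u)+(1-u)g(u)$. Consequently $J=\log(1/u)-H^-(P)$, which lies in $[-\ell,\log(1/u)]$. We have shown that

$$\mathcal E(P)/T\le\varepsilon_u+\eta J/(1+\eta).$$

The first claim follows from $J/(1+\eta)\le\log(1/u)$, and the second from $J/(1+\eta)\le J+\eta\ell$. ∎

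*Proof of Lemma A.3.* The free energy $\mathcal E(\nu)$ differs from $D(\nu\|\pi)$ by a constant. Resampling position $i$ from $\pi(\cdot\mid X_{-i})$ lowers this divergence by exactly $\mathbb E_\nu D(\nu(\cdot\mid X_{-i})\|\pi(\cdot\mid X_{-i}))$. Averaging over $i$ and using convexity gives

$$\mathcal E(\nu_{k+1})\le\mathcal E(\nu_k)-D_k.$$

Lemma A.2 now yields $\sum_{k<n}D_k\le T\Delta$. By Cauchy–Schwarz, $\sum_{k<n}\sqrt{D_k/2}\le\sqrt{nT\Delta/2}=T\rho$.

To couple $\nu_k$ and $\nu_{k+1}$, draw a uniform $i$, draw $X_{-i}$ from its marginal under $\nu_k$, and optimally couple the two conditional laws at position $i$. The strings differ in at most one position. By Pinsker's and Jensen's inequalities, they differ with probability at most $\sqrt{D_k/2}$. Thus $\bar d(\nu_k,\nu_{k+1})\le\sqrt{D_k/2}/T$, and summing proves the last claim. ∎

*Proof of Lemma A.4.* Let $x^{(i)}$ be $x$ with position $i$ masked. The string $Z$ in (7) can be generated by masking each position at the times of an independent rate-one Poisson clock, and stopping at an independent clock of rate $1/\eta$. Conditioning on the first clock to ring gives

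$$(T+1/\eta)F(x)=f(x)/\eta+\sum_iF(x^{(i)}).$$

Since $\pi\propto e^F$, this rearranges to

$$\sum_i\log\frac{\pi(x_i\mid x_{-i})}{\pi(*\mid x_{-i})}=\frac{f(x)-F(x)}\eta. \tag{12}$$

Take expectations under $\nu_k$. Gibbs' inequality gives $\mathbb E_{\nu_k}f\le-H(\nu_k)$. By Lemma A.3, the right side therefore has mean at most $\mathcal E(\nu_k)/\eta\le\mathcal E(P)/\eta$. Dividing by $T$, we obtain

$$-H^-(\nu_k)-D_k-\frac1T\sum_i\mathbb E_{\nu_k}\log\pi(*\mid X_{-i})\le\frac{\mathcal E(P)}{\eta T}. \tag{13}$$

By Lemma A.3, the expected fraction of masks under $\nu_k$ is at most $u+\rho$. Pinsker's inequality then bounds the average of $\pi(*\mid X_{-i})$ by $u+\rho+\sqrt{D_k/2}$. Concavity of the logarithm gives

$$\frac1T\sum_i\mathbb E_{\nu_k}\log\pi(*\mid X_{-i})\le\log u+\frac{\rho+\sqrt{D_k/2}}u.$$

Substitute this bound and Lemma A.2 into (13). The terms in $\log u$ cancel, leaving the claim. ∎

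*Proof of Lemma A.5.* Write $X=X^k$ and $S=S_a$. The next state depends only on $i$, $X_{-i}$ and fresh randomness. Data processing gives $I(Y;X^{k+1})\le\frac1T\sum_iI(Y;X_{-i})$, and therefore

$$T(I_k-I_{k+1})\ge\frac1T\sum_iI(Y;X_i\mid X_{-i})=H^-(\nu_k)-\frac1T\sum_iH(X_i\mid X_{-i},Y). \tag{14}$$

Each position lies outside $S$ with probability $a$. The chain rule, together with the fact that conditioning reduces entropy, gives

$$a\sum_iH(X_i\mid X_{-i},Y)\le H(X\mid X_S,Y)=[H(X)-H(X_S)]-[I(Y;X)-I(Y;X_S)]. \tag{15}$$

For the first bracket, let $X^*\sim P$. Then $H(X^*_S)/T=(1-a)h(u)+G(u+a(1-u))$. Since $G'=-g$ and $g$ is nondecreasing,

$$\frac{H(X^*)-H(X^*_S)}T\le a\,h(u)+a(1-u)g(u+a)\le a\big[H^-(P)+g(u+a)-g(u)\big].$$

By Lemma A.3 and (5),

$$H(X)-H(X_S)\le aT\big[H^-(P)+g(u+a)-g(u)\big]+2T\psi(\rho). \tag{16}$$

For the second bracket, couple $X^\circ\sim P^\circ$ optimally to $X$, independently of $Y$ given $X$. By (5), Lemma A.1(b) and data processing,

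$$I(Y;X_S)\le I(Y;X_S^\circ)+H(X_S\mid X_S^\circ)\le(1-a/C)I(Y;X)+T\psi(\rho+\beta). \tag{17}$$

Insert (16) and (17) into (15), divide by $aT$, and apply (14). ∎

### A.2 Proof of Corollary 5.2

The log loss bound follows from $\tilde p_Y\ge\delta p_0$. Put $d_Y=\bar d(q_Y,p^*)$, so that $\bar d(\tilde p_Y,p^*)\le d_Y+2\delta$.

Fix $Y$ and optimally couple $X\sim q_Y$ to $Y'\sim p^*$. Compare their joint law with $q_Y(x)U_\delta(y'\mid x)$. Data processing gives

$$D(p^*\|q_YU_\delta)\le-H(Y'\mid X)-\mathbb E\log U_\delta(Y'\mid X)\le T\big(d_Y\log(v/\delta)+2\delta\big).$$

Mixing with $p_0$ adds at most $-\log(1-\delta)\le2\delta$. Finally, (5) gives

$$|\mathrm{EntCE}(\tilde p_Y)|\le D(p^*\|\tilde p_Y)+T\psi(d_Y+2\delta).$$

Take expectations, using $\mathbb Ed_Y\le\delta$ and the concavity of $\psi$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* Let $\mathcal K$ be the set of $C$-concentrated laws $p$ on $V^T$ that have a *witness*: a law $p'$ with $\bar d(p,p')\le\beta$ and $D(p'\|\hat p)\le\varepsilon T$. This set depends only on the model and the parameters. By assumption, $p^*$ is a witness for some $p^\circ\in\mathcal K$.

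Set $N=\lfloor4e^{2\varepsilon T}\rfloor+1\le5e^{2\varepsilon T}$. For $p\in\mathcal K$ with witness $p'$, and any family of at most $N$ Lipschitz functions $\phi_j$, we claim that

$$p'\big(\phi_j<\mathbb E_p\phi_j+r\ \text{ for all }j\big)\ge1-\alpha. \tag{18}$$

To see this, couple $p$ and $p'$ optimally. The two strings are at distance more than $2\beta/\alpha$ with probability at most $\alpha/2$. Under $p$, some $\phi_j$ exceeds its mean by $r-2\beta/\alpha$ or more with probability at most $Ne^{-2\varepsilon T}\alpha/10\le\alpha/2$.

*The list is short.* Let $p_1,\dots,p_M\in\mathcal K$ have pairwise distances at least $2r$. Choose Lipschitz functions $\phi_{ij}=-\phi_{ji}$ with $\mathbb E_{p_j}\phi_{ij}-\mathbb E_{p_i}\phi_{ij}=\bar d(p_i,p_j)$. Define the scores $s_i(y)=\max_j[\phi_{ij}(y)-\mathbb E_{p_i}\phi_{ij}]$. They satisfy

$$s_i(y)+s_j(y)\ge\bar d(p_i,p_j), \tag{19}$$

so the sets $B_i=\{s_i<r\}$ are disjoint.

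Suppose $M=N$. By (18), the witness for $p_i$ gives $B_i$ mass at least $1/2$. Data processing yields $\varepsilon T\ge\frac12\log(1/\hat p(B_i))-\log2$, so $\hat p(B_i)\ge e^{-2\varepsilon T}/4$. These masses sum to more than one, a contradiction. Hence there is a maximal $2r$-separated list, and it has $M<N$. Fix one before seeing $Y$.

*One document selects from the list.* By maximality, some $p_i$ is within $2r$ of $p^\circ$. Apply (18) to $p^\circ$ and the functions $(\phi_{ij})_j$. With probability at least $1-\alpha$, we have $s_i(Y)<3r$. Let $\hat\imath$ be the index with the smallest score at $Y$. On this event, (19) gives $\bar d(p_{\hat\imath},p_i)<6r$, and so $\bar d(p_{\hat\imath},p^*)\le8r+\beta\le9r$.

*Projection preserves log loss.* Let $q_Y$ minimize $D(q\|\hat p)$ over the compact convex set $\{q:\bar d(q,p_{\hat\imath})\le9r\}$. The minimum is finite, because this set contains a witness for $p_{\hat\imath}$. Csiszár's (1975) inequality states that such a minimizer satisfies

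$$D(p\|\hat p)\ge D(p\|q_Y)+D(q_Y\|\hat p)$$

for every $p$ in the convex set. On the event above we may take $p=p^*$, which gives the log loss bound. The triangle inequality gives $\bar d(q_Y,p^*)\le18r$. The calibration bound follows from $D(p^*\|q_Y)\le\varepsilon T$ and (5). ∎

In the remaining proofs, $0$ and $1$ denote two symbols of $V$.

*Proof of Proposition 4.2.* (a) Let the model be the equal mixture of the point masses at $0^T$ and $1^T$. Both point masses are $1$-stable, and both excess losses are at most $(\log2)/T$ for either source. The sources are at distance $1$, so every output law is at distance at least $1/2$ from one of them.

(b) Use $T/C$ independent blocks, each consisting of $C$ copies of one bit. The source's bits have means $1/2\pm b$, where $b=\sqrt{C\varepsilon}/2\le1/4$ and the signs are independent and uniform. The model uses unbiased bits.

For every choice of signs, the source is $C$-concentrated by McDiarmid's inequality, and $D(p^*\|\hat p)\le4b^2T/C=\varepsilon T$. Given one document, either value of each sign has posterior probability at least $1/4$. Any estimate of a token's mean therefore has expected error at least $b/2$. The distance $\bar d$ is at least the average of these errors. ∎

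*Proof of Theorem 4.3.* Let $k=\lfloor T/3\rfloor\ge T/4$ and $j=\lfloor\varepsilon T\rfloor$. Draw independent uniformly random functions $\tau:V^k\to\{0,1\}^j$ and $\sigma_1,\dots,\sigma_k:V\to\{0,1\}$.

A document is $(x,\tau(x),y)$, padded with zeros to length $T$. Here $x$ is uniform on $V^k$. Given $x$, the bits $y_1,\dots,y_k$ are independent, and $y_t=\sigma_t(x_t)$ with probability $3/4$.

*The source is nearly stable.* Replacing the checksum $\tau(x)$ by independent uniform bits gives a law $p^\circ$ within distance $j/T\le\varepsilon$. Each pair $(x_t,y_t)$ has density between $1/2$ and $3/2$ relative to the uniform law on $V\times\{0,1\}$.

A density in $[w_1,w_2]$ multiplies the constant in (4) by at most $w_2/w_1$. This is the argument of Holley & Stroock (1987): in the homogeneous form of (4), each term is an infimum of expectations of the nonnegative function $\varphi\log(\varphi/c)-\varphi+c$, where $\varphi$ is the test density and $c$ is a constant or a function of the other positions. Each pair is thus $3$-stable, and so is the product $p^\circ$.

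*The model is accurate.* Let $\hat p$ predict $x$ uniformly, the checksum as uniform bits, and the padding exactly. It predicts $y_t$ from its true conditional law if the checksum in the prefix is valid, and as a uniform bit otherwise. Then $D(p^*\|\hat p)=j\log2\le\varepsilon T$.

*The sampler fails.* Let $B_t$ be the set of symbols at position $t$ in the $m$ reference documents. Define the Lipschitz function

$$\phi(x,\cdot,y)=\frac1{2T}\sum_{t=1}^k\mathbf 1\{x_t\notin B_t\}\big(\mathbf 1\{y_t=\sigma_t(x_t)\}-\mathbf 1\{y_t=1-\sigma_t(x_t)\}\big).$$

Since $|B_t|\le v/2$, we have $\mathbb E_{p^*}\phi\ge k/(8T)$.

Run the sampler with a modified oracle that treats the checksum as invalid whenever $x$ is not the first block of a reference document. This run is determined by the documents, the sampler's coins, and the values of each $\sigma_t$ on $B_t$. Given these, all unobserved values of $\tau$ and the $\sigma_t$ remain independent and uniform. The output of this run therefore has $\mathbb E\phi=0$.

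The real run can differ only if the modified run queries a valid checksum for a new $x$. This has probability at most $2^{\varepsilon T-5}2^{-j}\le1/16$. Since $|\phi|\le k/(2T)$, the real output has $\mathbb E\phi\le k/(16T)$. Kantorovich duality gives

$$\mathbb E\,\bar d(q,p^*)\ge\frac{k}{16T}\ge\frac1{64},$$

and some fixed choice of $\tau$ and $\sigma$ attains this bound. ∎
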